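# A Short Proof of a Sufficient Condition for Maximally Permissive Coordination Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Komenda, Masopust, and van Schuppen on the coordination of two discrete-event systems with a conditionally decomposable specification. The theorem assumes that the two local supremal supervisors are nonconflicting and that the intersection of their projections to the coordinator alphabet is controllable (and normal). It concludes that their product is the supremal conditionally controllable (and conditionally normal) sublanguage. We express controllability and normality by one relation on words, so that a single elementary argument covers complete and partial observations. The specification need not be prefix-closed.

## I. Introduction

Supervisory control [13] restricts a plant, modeled by an automaton, so that it meets a specification. When the plant is a product of components, its state space can be too large to construct, and one would like to compute a supervisor for each component instead.

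Coordination control, proposed by Komenda and van Schuppen [10], does this with the help of a coordinator whose alphabet contains the shared events. The target of the synthesis is the supremal conditionally controllable sublanguage of the specification. Sufficient conditions for computing it locally were found in [5] for prefix-closed specifications and in [6] for general ones. Partial observations were treated in [4].

Komenda, Masopust, and van Schuppen then proved the theorem considered here, once for complete observations [7, Theorem 4] and once for partial observations [7, Theorem 18]. Later work enforces its hypothesis by an additional supervisor [3], [9], and proves an analogue for relaxed definitions [8]. The proofs in [7] rely on the behavior of controllability and normality under products, on the transitivity of both properties, and on earlier results about supremal sublanguages.

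In this paper, we prove both versions at once and without those tools. Two facts about words are enough. The first is that the relation behind controllability and normality is preserved by projection. The second is that two local words that agree on the coordinator alphabet can be interleaved. Both are proved here, and no result is imported.

Sections II and III fix the notation and the framework. Section IV contains the proof. Section V compares it with earlier proofs and credits the ideas it takes from them, and Section VI concludes.

## II. Preliminaries

Our terminology is that of [1]. Let $\Sigma$ be a finite event set, with uncontrollable events $\Sigma_u\subseteq\Sigma$ and observable events $\Sigma_o\subseteq\Sigma$. The set of prefixes of the words of a language $X$ is $\overline X$. A generator $G$ has a prefix-closed generated language $L(G)$ and a marked language $L_m(G)\subseteq L(G)$.

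For $\Sigma_j\subseteq\Sigma$, the *projection* $P_j$ erases the events outside $\Sigma_j$. The projection $Q$ erases the events outside $\Sigma_o$. We regard all projections as maps on $\Sigma^*$. They commute with each other and with prefix closure.

The *synchronous product* of $X\subseteq\Sigma_a^*$ and $Y\subseteq\Sigma_b^*$ is
$$X\parallel Y=\{w\in(\Sigma_a\cup\Sigma_b)^* \mid P_a(w)\in X,\ P_b(w)\in Y\}.$$
The two languages are *nonconflicting* if $\overline X\parallel\overline Y=\overline{X\parallel Y}$.

Let $L$ be prefix-closed. With respect to $L$, a language $X\subseteq L$ is *controllable* if $\overline X\Sigma_u\cap L\subseteq\overline X$, and *normal* if $Q^{-1}Q(\overline X)\cap L\subseteq\overline X$. The reverse of the last inclusion is automatic. For $L\subseteq\Sigma_j^*$, these are the usual notions for the local event sets $\Sigma_j\cap\Sigma_u$ and $\Sigma_j\cap\Sigma_o$.

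For brevity, we call $X$ *stable in $L$* if $X\subseteq L$ and $X$ is both controllable and normal with respect to $L$. Directly from the two inclusions, a union of languages stable in $L$ is stable in $L$. Hence every language $Z$ has a greatest sublanguage stable in $L$, denoted by $\sup\mathrm{CN}(Z,L)$.

## III. Coordination Control Framework

Fix generators $G_1$, $G_2$ and a coordinator $G_k$ over $\Sigma_1$, $\Sigma_2$, $\Sigma_k$, with $\Sigma_1\cap\Sigma_2\subseteq\Sigma_k$. Put $\Sigma=\Sigma_1\cup\Sigma_2\cup\Sigma_k$, $\Sigma_{i+k}=\Sigma_i\cup\Sigma_k$, and $L_j=L(G_j)$.

The specification $K\subseteq L_m(G_1\parallel G_2\parallel G_k)$ is assumed to be *conditionally decomposable*, that is,
$$K=P_{1+k}(K)\parallel P_{2+k}(K).$$
The same property is also required of $\overline K$ in [7], but we do not need it.

**Definition 1** ([7, Definitions 2 and 14]). A language $N\subseteq K$ is *conditionally controllable* if

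1. $P_k(N)$ is controllable with respect to $L_k$, and
2. $P_{i+k}(N)$ is controllable with respect to $L_i\parallel\overline{P_k(N)}$, for $i=1,2$.

Replacing "controllable" by "normal" defines *conditional normality*. A language with both properties is *conditionally stable*. ◁

The supremal sublanguage $\sup\mathrm{cC}(K)$ is the union of all conditionally controllable sublanguages of $K$. Likewise, $\sup\mathrm{cCN}(K)$ is the union of all conditionally stable ones.

The distributed synthesis computes the languages
$$\boxed{\begin{aligned}
C_k&=\sup\mathrm{CN}\big(P_k(K),\,L_k\big),\\
C_{i+k}&=\sup\mathrm{CN}\big(P_{i+k}(K),\,L_i\parallel\overline{C_k}\big),\qquad i=1,2.
\end{aligned}}\tag{1}$$
We also write
$$M=C_{1+k}\parallel C_{2+k},\qquad I=P_k(C_{1+k})\cap P_k(C_{2+k}).\tag{2}$$

## IV. Coordination Control with Complete and Partial Observations

### A. One relation for controllability and normality

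For words $s$ and $t$, write
$$s\to t\quad\text{if}\quad t\in s\Sigma_u\ \text{ or }\ Q(s)=Q(t).$$
The first alternative is the one that appears in controllability, and the second is the one that appears in normality. Thus $X\subseteq L$ is stable in $L$ exactly when
$$s\in\overline X\ \text{ and }\ s\to t\in L\quad\text{imply}\quad t\in\overline X .$$

**Lemma 2.** If $s\to t$, then $P_k(s)\to P_k(t)$.

*Proof.* If $t=su$ with $u\in\Sigma_u$, then $P_k(t)$ is $P_k(s)u$ or $P_k(s)$, and the claim holds in either case. If $Q(s)=Q(t)$, then $QP_k(s)=QP_k(t)$, because projections commute. ∎

### B. The supremal sublanguage

Besides Lemma 2, the proof uses only the interleaving of two words with the same projection to $\Sigma_k$ (Lemma 6 in the Appendix).

**Theorem 3** ([7, Theorem 18]). Let $K$ be conditionally decomposable, with the notation of (1) and (2). If $C_{1+k}$ and $C_{2+k}$ are nonconflicting and $I$ is controllable and normal with respect to $L_k$, then
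$$C_{1+k}\parallel C_{2+k}=\sup\mathrm{cCN}(K).$$

*Proof.* We show that $M$ is the greatest conditionally stable sublanguage of $K$.

*Step 1: every conditionally stable $N\subseteq K$ is contained in $M$.* Since $P_k(N)\subseteq P_k(K)$ is stable in $L_k$, we have $P_k(N)\subseteq C_k$. Hence $P_{i+k}(N)\subseteq L_i\parallel\overline{C_k}$, for $i=1,2$.

Let $s\in\overline{P_{i+k}(N)}$ and $s\to t\in L_i\parallel\overline{C_k}$. Then $P_k(s)\in\overline{P_k(N)}$, and $P_k(s)\to P_k(t)\in L_k$ by Lemma 2. Stability of $P_k(N)$ gives $P_k(t)\in\overline{P_k(N)}$, so $t\in L_i\parallel\overline{P_k(N)}$. Stability of $P_{i+k}(N)$ in this last language gives $t\in\overline{P_{i+k}(N)}$.

Thus $P_{i+k}(N)\subseteq P_{i+k}(K)$ is stable in $L_i\parallel\overline{C_k}$, and so it lies in $C_{i+k}$. As this holds for $i=1,2$, we get $N\subseteq M$.

*Step 2: $M$ is a conditionally stable sublanguage of $K$.* We have $M\subseteq P_{1+k}(K)\parallel P_{2+k}(K)=K$. By interleaving, $P_k(M)=I$, which is stable in $L_k$ by assumption. By symmetry, it remains to show that $P_{1+k}(M)$ is stable in $L_1\parallel\overline I$. From $P_{1+k}(M)\subseteq C_{1+k}\subseteq L_1\parallel\overline{C_k}$ and $P_k(M)=I$ we obtain
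$$P_{1+k}(M)\subseteq L_1\parallel\overline I\subseteq L_1\parallel\overline{C_k}.$$

Let $s\in\overline{P_{1+k}(M)}\subseteq\overline{C_{1+k}}$ and $s\to t\in L_1\parallel\overline I$. Stability of $C_{1+k}$ gives $t\in\overline{C_{1+k}}$. Since $P_k(t)\in\overline I\subseteq P_k(\overline{C_{2+k}})$, the word $t$ can be interleaved with a word of $\overline{C_{2+k}}$. Therefore
$$t\in P_{1+k}\big(\overline{C_{1+k}}\parallel\overline{C_{2+k}}\big)=P_{1+k}(\overline M)=\overline{P_{1+k}(M)},$$
where the first equality is nonconflictingness. ∎

The theorem for complete observations is a special case.

**Corollary 4** ([7, Theorem 4]). Let $K$ be conditionally decomposable, and form (1) and (2) with supremal controllable sublanguages in place of $\sup\mathrm{CN}$. If $C_{1+k}$ and $C_{2+k}$ are nonconflicting and $I$ is controllable with respect to $L_k$, then
$$C_{1+k}\parallel C_{2+k}=\sup\mathrm{cC}(K).$$

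*Proof.* Take $\Sigma_o=\Sigma$ in Theorem 3. Then $Q$ is the identity, so normality always holds and stability is controllability. ∎

The condition on $I$ is also necessary. Indeed, if $M=\sup\mathrm{cCN}(K)$, then $I=P_k(M)$ is a union of languages stable in $L_k$.

The only property of $\to$ used above is Lemma 2, applied to words over $\Sigma_{i+k}$. The proof therefore also works when the three supervisors have their own sets of observable events, provided that $\Sigma_{k,o}\subseteq\Sigma_{i+k,o}$ for $i=1,2$.

### C. A posteriori supervisors

When $I$ is not stable, Komenda and Masopust [3] add a further supervisor over $\Sigma_k$. The same argument yields this later result, whose form for complete observations is stated in [9, Theorem 3].

**Corollary 5.** Let $K$ be conditionally decomposable, and let $T=\sup\mathrm{CN}(I,L_k)$. If $C_{i+k}$ and $T$ are nonconflicting for $i=1,2$, then $M\parallel T=\sup\mathrm{cCN}(K)$.

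*Proof.* Step 1 used neither nonconflictingness nor the condition on $I$. Hence every conditionally stable $N\subseteq K$ satisfies $N\subseteq M$. Then $P_k(N)\subseteq I$, so $P_k(N)\subseteq T$ and $N\subseteq M\parallel T$.

Conversely, $M\parallel T\subseteq M\subseteq K$. Since $T\subseteq I\subseteq\overline{C_k}$, interleaving gives $P_k(M\parallel T)=T$, which is stable in $L_k$, and
$$P_{i+k}(M\parallel T)=C_{i+k}\parallel T\subseteq L_i\parallel\overline T\subseteq L_i\parallel\overline{C_k}.$$
Let $s\in\overline{C_{i+k}\parallel T}$ and $s\to t\in L_i\parallel\overline T$. Stability of $C_{i+k}$ gives $t\in\overline{C_{i+k}}$, hence $t\in\overline{C_{i+k}}\parallel\overline T=\overline{C_{i+k}\parallel T}$. So $M\parallel T$ is conditionally stable. ∎

## V. Comparison with Earlier Proofs

The table lists what the proofs of Theorems 4 and 18 in [7] rely on. Lemma numbers in the left column refer to [7].

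| Used in [7] | In the present proof |
|---|---|
| Nonconflicting products preserve controllability and normality (Lemmas 21, 27) | Not needed |
| Controllability and normality are transitive (Lemmas 22, 26) | Step 1 projects a single pair $s\to t$ |
| $P_k(C_{i+k})\subseteq C_k$, proved in [6] by a maximality argument | Only $P_k(C_{i+k})\subseteq\overline{C_k}$, which holds by definition |
| Nonconflictingness passes from $C_{1+k},C_{2+k}$ to $C_{1+k},I$ | The hypothesis is applied as it stands |
| Unions preserve conditional controllability and conditional normality ([6], [7, Theorem 16]) | Not needed, since Step 1 treats an arbitrary $N$ |
| Projections of products and inclusions in products (Lemmas 23, 24) | Lemma 6 and the definition of the product |
| Separate arguments for controllability and normality | One argument |

The closest later proof is that of [8, Theorem 13]. It concerns a different statement, because both Definition 1 and the supervisors (1) are changed there, in a way that makes maximality immediate. Its other half still uses the product lemma, the transfer of nonconflictingness, and a separate calculation for normality. We know [3] only from its abstract and from the related statement in [9], and so we make no line-by-line comparison with it.

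Several ideas come from earlier work. The division into two inclusions is that of [7]. For normality alone, [7] already argues with single words: Step 1 has a precursor in the proof of its Theorem 16, and Step 2 in the first half of the proof of its Theorem 18. That a coordinator supervisor in the local plant does not affect controllability is observed in [8], by means of transitivity. Uniform treatments of supremal sublanguages appear in [11], [12], and [2]. The contribution here is to run both steps on the one relation $\to$, so that they alone prove both theorems.

## VI. Conclusion

We have reproved the sufficient condition of [7] for the distributed computation of supremal sublanguages, under complete and partial observations and with no added hypothesis. The proof also shows what each assumption does. Conditional decomposability keeps the product of the local supervisors inside the specification. The condition on $I$ is the first item of Definition 1, and nonconflictingness yields the second item. The upper bound of Step 1 needs none of the three.

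## References

[1] C. G. Cassandras and S. Lafortune, *Introduction to Discrete Event Systems*, 2nd ed. Springer, 2008.

[2] J. Komenda, F. Lin, and J. H. van Schuppen, "A uniform approach to maximal permissiveness in modular control of discrete-event systems," arXiv:1903.04389, 2019.

[3] J. Komenda and T. Masopust, "Distributed computation of supremal conditionally-controllable sublanguages," *International Journal of Control*, vol. 89, no. 2, pp. 424–436, 2016.

[4] J. Komenda, T. Masopust, and J. H. van Schuppen, "Synthesis of controllable and normal sublanguages for discrete-event systems using a coordinator," *Systems & Control Letters*, vol. 60, no. 7, 2011.

[5] J. Komenda, T. Masopust, and J. H. van Schuppen, "Supervisory control synthesis of discrete-event systems using a coordination scheme," *Automatica*, vol. 48, no. 2, 2012.

[6] J. Komenda, T. Masopust, and J. H. van Schuppen, "Coordination control of discrete-event systems revisited," arXiv:1307.4332, 2013.

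[7] J. Komenda, T. Masopust, and J. H. van Schuppen, "Maximally permissive coordination supervisory control – towards necessary and sufficient conditions," arXiv:1403.4762, 2014.

[8] J. Komenda, T. Masopust, and J. H. van Schuppen, "A relaxed framework for coordination control of discrete-event systems," arXiv:1501.07859, 2015.

[9] J. Komenda, T. Masopust, and J. H. van Schuppen, "On a distributed computation of supervisors in modular supervisory control," arXiv:1609.01458, 2016.

[10] J. Komenda and J. H. van Schuppen, "Coordination control of discrete-event systems," in *Proc. WODES*, 2008.

[11] R. Kumar and V. K. Garg, "Extremal solutions of inequations over lattices with applications to supervisory control," *Theoretical Computer Science*, vol. 148, 1995.

[12] L. Lin and R. Su, "A topological approach for computing supremal sublanguages for some language equations in supervisory control theory," arXiv:2111.13840, 2021.

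[13] P. J. Ramadge and W. M. Wonham, "The control of discrete event systems," *Proceedings of the IEEE*, vol. 77, no. 1, pp. 81–98, 1989.

## Appendix

The following fact is standard. We include its proof to keep the paper self-contained.

**Lemma 6** (Interleaving). Let $\Sigma_1\cap\Sigma_2\subseteq\Sigma_k$. If $x\in\Sigma_{1+k}^*$ and $y\in\Sigma_{2+k}^*$ satisfy $P_k(x)=P_k(y)$, then some $z\in\Sigma^*$ has $P_{1+k}(z)=x$ and $P_{2+k}(z)=y$.

*Proof.* Write $x=x_0a_1x_1\cdots a_nx_n$ and $y=y_0a_1y_1\cdots a_ny_n$, with $a_j\in\Sigma_k$, $x_j\in(\Sigma_1\setminus\Sigma_k)^*$, and $y_j\in(\Sigma_2\setminus\Sigma_k)^*$. Since $\Sigma_1\cap\Sigma_2\subseteq\Sigma_k$, the projection $P_{1+k}$ erases every $y_j$ and $P_{2+k}$ erases every $x_j$. Take $z=x_0y_0\,a_1\,x_1y_1\cdots a_n\,x_ny_n$. ∎
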